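# Bandits without a Weather Forecast: The Price of Unforeseen Context Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which users with individual preferences are served over $L$ episodes. The mean feedback is stationary, while the noise covariances drift within a factor $\kappa$ and are revealed before each episode. We ask how much larger the instance-dependent regret of a learner must be than that of a competitor who is told the whole drift in advance, and we determine this ratio up to universal constants. If the drift proceeds in seasons of at least $L^{\beta+o(1)}\gg\log L$ episodes, the ratio in dimension $d\ge3$ is
$$\Theta\Big(\min\Big\{\kappa,\ \sqrt{\kappa d\log(e\kappa)},\ 1/\beta\Big\}\Big).$$
If seasons may last only $O(\log L)$ episodes, it is $\Theta(\kappa)$. The middle term is attained by `Granary`, an algorithm that buys information before it is needed. The lower bound shows that both the dimension and the logarithm are unavoidable.

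## 1 Introduction

In a field trial, testing an inferior treatment loses the same expected yield whether conditions are calm or erratic, but a calm season teaches much more. An experimenter with a long-range forecast would run each comparison when its measurements are most precise. Without a forecast, she must decide whether to experiment now or wait. Moreover, a cheap measurement today may be useful only in combination with another that may never become cheap.

Das, Radji, Basu and Maillard (2026) introduced a bandit model in which this issue appears on its own: contexts change the noise and leave the means fixed. Their regret bound carries the variance ratio $\kappa$ as a factor, and they conjecture that this dependence can be improved. Some loss is inevitable, since the noise may stay at its maximum forever. We isolate the part of the loss that comes from *not knowing the future of the drift*. A forecast says nothing about which arm is best, so its whole value lies in the timing of exploration.

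### 1.1 Problem Setting

There are finitely many arms $a\in\mathcal A$, users $h\in[H]$ and episodes $\ell\in[L]$. In each episode the learner gives one arm $A_{h,\ell}$ to each user in turn. We write $\lambda\triangleq\log L$.

**Contexts.** Contexts act through a *drift* $D=(\Sigma_{a,h,\ell})$, an array of $M\times M$ covariance matrices fixed in advance.

**Assumption 1 (Linear Gaussian feedback).** Giving arm $a$ to user $h$ in episode $\ell$ returns an independent $Y_{h,\ell}\sim\mathcal N(\Phi(a)\theta,\Sigma_{a,h,\ell})$, where $\theta\in\mathbb R^d$ is unknown and $I\preceq\Sigma_{a,h,\ell}\preceq\kappa I$. The matrices $\Phi(a)$ are known, and $\Psi_a\triangleq\Phi(a)^\top\Phi(a)$ satisfies $\sum_a\Psi_a\succ0$.

**Preferences.** User $h$ has a known preference $\mathbf p_h$ and receives the reward $\mathbf p_h^\top Y_{h,\ell}$. Its mean is $\langle x_{a,h},\theta\rangle$, where $x_{a,h}\triangleq\Phi(a)^\top\mathbf p_h$. Let $\Delta_{a,h}$ be the gap to the best mean for user $h$. We call $\theta$ *regular* if every user has a unique best arm $a_h^*$. A *problem* is a choice of features and preferences.

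**Assumption 2 (Seasons).** For a given integer $w=w_L\le L$, the episodes split into intervals, called seasons, of length at least $w$. Whenever $\ell$ and $\ell'$ lie in the same season, $\Sigma_{a,h,\ell}\preceq2\Sigma_{a,h,\ell'}$.

Seasons are *short* if $w=O(\lambda)$. This includes unrestricted drift, $w=1$. They are *long, with exponent* $\beta\in[0,1]$, if $w/\lambda\to\infty$ and $\log w/\lambda\to\beta$. We set $1/0=\infty$.

**Learners.** All policies know the problem, $L$, $\kappa$ and $w$, and may randomise. An *online* policy sees the covariances of each episode when that episode starts. A *forecaster* sees all of $D$ at the outset.

**Performance metric.** The regret is $\mathrm{Reg}(\pi)\triangleq\mathbb E\sum_{\ell,h}\Delta_{A_{h,\ell},h}$. A policy is *consistent* if, for every $\theta$, its regret is at most $L^{o(1)}$ uniformly over admissible drifts.

**Definition 1 (Price of unforeseen drift).** A consistent online policy $\pi$ is *$\rho$-competitive* if, for every regular $\theta$ and every consistent forecaster $\pi'$,
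$$\mathrm{Reg}(\pi)\le\rho\,\mathrm{Reg}(\pi')+o(\lambda)$$
uniformly over admissible drifts. The price $\mathrm P(d,\kappa,w)$ is the infimum of the $\rho$ for which every problem of dimension at most $d$ has a $\rho$-competitive online policy.

**Discussion.** Both regrets are evaluated at the same parameter and the same drift. The forecaster may be tailored to $\theta$, provided it remains consistent. The symbols $O$ and $o$ refer to $L\to\infty$ with the problem, $\kappa$, $\theta$ and the policies fixed, and are uniform in the drift. The symbol $\Theta$ hides only universal constants.

### 1.2 Outline and Contributions

> 1. Can an online learner lose less than a factor $\kappa$ to a forecaster?
> 2. How does the loss depend on the dimension, the preferences and the speed of the drift?

**1. Exploring ahead of need.** `Granary` is $20\sqrt{\kappa d\log(e\kappa)}$-competitive under long seasons. Here $d$ can be replaced by the dimension left unobserved by the users' best arms.

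**2. A matching lower bound.** We prove it with one user, scalar feedback, three variance levels and $O(\log(e\kappa))$ seasons.

**3. The time scale of the drift.** Seasons of length $L^\beta$ cap the price at order $1/\beta$. Seasons of logarithmic length force order $\kappa$ already with four arms.

| Setting ($d\ge3$) | Lower bound on the price | Upper bound on the price |
|---|---|---|
| Long seasons | $\frac1{240}\min\{\kappa,\sqrt{\kappa d\log(e\kappa)},1/\beta\}$ | $\min\{2\kappa,\,20\sqrt{\kappa d\log(e\kappa)},\,8/\beta\}$ |
| Short seasons | $\kappa/30$ | $3\kappa$ |

## 2 Related Work

Under stationary noise, optimal logarithmic regret was characterised by Lai and Robbins (1985), Graves and Lai (1997) and, for linear bandits, Lattimore and Szepesvári (2017). Hao et al. (2020) showed that arms optimal in different contexts give free information. With one user and scalar feedback, one can add artificial noise up to variance $\kappa$ and run such an optimal policy. This gives the ratio $\kappa$, which is the best guarantee we know how to extract from earlier work.

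Heteroskedastic linear bandits have mostly been studied through worst-case bounds (Kirschner and Krause, 2018; He and Gu, 2025). Zhao et al. (2026) exploit low-variance windows to obtain simple regret governed by the harmonic mean of the variances. Simple regret does not charge for exploration, whereas our question concerns when to pay for it. Wu et al. (2018) time exploration according to a varying load that multiplies the regret. Merlis et al. (2024) study competitive ratios against agents who foresee rewards in a known Markov decision process.

The closest online optimisation problem is buying one commodity whose price varies within a factor $\kappa$. Its competitive ratio is $\Theta(\sqrt\kappa)$, also when demand arrives over time (Lorenz et al., 2009; Yang et al., 2019). Information, in contrast, is a matrix, and measurements can complement each other. Eghbali et al. (2018) study online experimental design, but maximise a concave trace function under a budget.

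We borrow several techniques. The scheme of a pilot estimate, a planned allocation and a switch to UCB is from Lattimore and Szepesvári (2017). Our determinant argument follows Abbasi-Yadkori et al. (2011) and Cohen et al. (2016). The latter also prove a logarithmic lower bound for online row sampling using inputs of geometrically growing scale, an idea we reuse.

**A primer on the allocation program.** Fix a regular $\theta$. Let $\mathcal I$ be the set of suboptimal pairs $i=(a,h)$, and put
$$\Psi_i\triangleq\Psi_a,\qquad J_{i,\ell}\triangleq\Phi(a)^\top\Sigma_{a,h,\ell}^{-1}\Phi(a),\qquad y_i\triangleq(x_{a_h^*,h}-x_{a,h})/\Delta_i .$$
The matrix $J_{i,\ell}$ is the information in one pull, and is defined in the same way for optimal pairs. We have $\Psi_i/\kappa\preceq J_{i,\ell}\preceq\Psi_i$ and $\langle y_i,\theta\rangle=1$.

The best arms give no information on the subspace $N\triangleq\bigcap_h\ker\Phi(a_h^*)$, whose dimension we denote by $d_\theta$. Write $A\succeq_NB$ if $u^\top Au\ge u^\top Bu$ for all $u\in N$. For matrices $\Psi_i/\kappa\preceq B_i\preceq\Psi_i$, define
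$$c(\theta,\mathbf B)\triangleq\min\Big\{\sum_{i\in\mathcal I}\alpha_i\Delta_i:\ \alpha\ge0,\ \ \sum_{i\in\mathcal I}\alpha_iB_i\succeq_N2y_jy_j^\top\ \ \forall j\in\mathcal I\Big\}.\tag{1}$$
The program is feasible because $\sum_{i\in\mathcal I}\Psi_i$ is positive definite on $N$. We abbreviate $c(\theta)\triangleq c(\theta,(\Psi_i))$ and $c_1(\theta)\triangleq c(\theta,(J_{i,1}))$. These are the costs of certifying the best arms at the lowest noise and at the initial noise, and $c_1(\theta)\le\kappa c(\theta)$.

## 3 `Granary`: Storing Information across Seasons

A *plan* starts from a regular guess $\tilde\theta$ and chooses arms using only the guess and the drift. Tildes denote quantities computed at $\tilde\theta$, and $\tilde a_h$ is the guessed best arm. A round is *exploratory* if it does not use $\tilde a_h$. Scheduled pulls are made at the earliest opportunity, and a user with nothing scheduled receives $\tilde a_h$.

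**The monitor.** Every plan runs under the following test. Set
$$\ell_0=\lceil\lambda^{5/4}\rceil,\qquad g=\lambda^{7/8},\qquad s_\ell=(\sqrt{2\log\ell}+\sqrt g)^2=2\log\ell+o(\lambda).$$
Record the plan's rounds in episodes $\ell\le\ell_0$, and all its later exploratory rounds. Summing over recorded rounds up to the end of episode $\ell$, let
$$V_\ell=\sum\Phi^\top\Sigma^{-1}\Phi,\qquad S_\ell=\sum\Phi^\top\Sigma^{-1}(Y-\Phi\tilde\theta).$$
Episode $\ell$ is *covered* if $V_\ell\succeq s_\ell\tilde y_i\tilde y_i^\top$ for all $i\in\tilde{\mathcal I}$. An alarm rings at the end of the first episode in which one of the following holds:

- (i) $S_\ell^\top V_\ell^+S_\ell>g$, where $V_\ell^+$ is the pseudo-inverse;
- (ii) the plan has had more than $\ell_0$ exploratory rounds;
- (iii) the plan has had more than $2\ell_0$ uncovered episodes.

After an alarm, UCB is run afresh for each user (Fact 2, Section D).

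**Algorithm 1 (`Granary`).**

*Phase 1: Pilot.* Give every arm to every user $\lceil\lambda^{3/4}\rceil$ times. Let $\tilde\theta$ be the weighted least-squares estimate. If it is not regular, run UCB. Otherwise start the monitored plan formed by the phases below. Put $r=\dim\tilde N$ and $\Gamma=r\log(e\kappa)$. If $c(\tilde\theta)=0$ or $\kappa\le100\Gamma$, go to Phase 4. Otherwise set the budget
$$b=2c(\tilde\theta)\lambda\sqrt{\kappa/\Gamma}.$$

*Phase 2: Opening design.* Choose a probability vector $q$ on $\tilde{\mathcal I}$ that maximises the determinant of $Q=\sum_iq_i\Psi_i/\tilde\Delta_i$ restricted to $\tilde N$. Pull each pair $i$ exactly $\lceil rbq_i/\tilde\Delta_i\rceil$ times.

*Phase 3: Bargains.* Let $V$ be the information recorded so far. A pair $i\in\tilde{\mathcal I}$ is a *bargain* if
$$bJ_{i,\ell}\not\preceq_{\tilde N}\tilde\Delta_iV.\tag{2}$$
In each round, pull a bargain of the current user if there is one, and $\tilde a_h$ otherwise. Go to Phase 4 after the first uncovered episode $\ell\ge\ell_0$.

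*Phase 4: Full price.* Let $\tilde\alpha$ attain $c(\tilde\theta)$. Pull each pair $i$ exactly $\lceil2\kappa\lambda\tilde\alpha_i\rceil$ times, then use the arms $\tilde a_h$ until the end.

Condition (2) says that spending the whole budget on $i$, at the current noise, would give more information than $V$ in some direction. The pull is made even if the best arms are not currently in doubt.

**The eager variant.** Replace Phases 2–4 by a single step: pull each pair $i$ exactly $\lceil4\lambda\tilde\alpha_i\rceil$ times, where $\tilde\alpha$ attains $c_1(\tilde\theta)$.

## 4 Regret Analysis

Assumptions 1 and 2 hold throughout. Complete proofs are in Sections B and C.

**Theorem 1 (Upper bounds).** *`Granary` and its eager variant are consistent. Let $\theta$ be regular and let $\pi'$ be a consistent forecaster.*

*(a) For any $w$, `Granary` has regret at most $3\kappa\,\mathrm{Reg}(\pi')+o(\lambda)$.*

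*(b) Under long seasons, `Granary` has regret at most*
$$\min\Big\{2\kappa,\ 20\sqrt{\kappa d_\theta\log(e\kappa)}\Big\}\,\mathrm{Reg}(\pi')+o(\lambda).$$

*(c) Under long seasons with $\beta>0$, the eager variant has regret at most $(8/\beta)\,\mathrm{Reg}(\pi')+o(\lambda)$.*

*Proof Concept.* Each bargain increases a determinant, so Phases 2 and 3 cost at most about $4b\Gamma$. In return, the learner's information dominates, after a short delay, that of every policy with regret below about $b/12$. If the forecaster is that cheap, Phase 4 never starts. If it is more expensive, Phase 4 is affordable.

**Theorem 2 (Lower bounds).** *Let $d\ge3$ and $\kappa\ge1$. There is a problem of dimension at most $d$, with $H=M=1$, on which every $\rho$-competitive online policy satisfies:*

*(a) $\rho\ge\frac1{240}\min\{\kappa,\sqrt{\kappa d\log(e\kappa)},1/\beta\}$ under long seasons;*

*(b) $\rho\ge\kappa/30$ under short seasons.*

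*Proof Concept.* For (a), the best arm has one close challenger. The coordinate that separates them can be measured directly, or as the difference between a proxy and its calibration. Many calibrations become precise before the learner is told which proxy will do so, if any. Buying all of them is wasteful if the direct measurement later becomes precise. Hadamard blocks of growing size fit $\Theta(d\log(e\kappa))$ nearly non-redundant calibrations into dimension $d$, up to a cap of order $\kappa$.

Combining the two theorems gives the main result.

**Theorem 3 (Price of unforeseen drift).** *For $d\ge3$ and $\kappa\ge1$,*
$$\mathrm P(d,\kappa,w)=\begin{cases}\Theta\big(\min\{\kappa,\sqrt{\kappa d\log(e\kappa)},1/\beta\}\big)&\text{under long seasons},\\[2pt]\Theta(\kappa)&\text{under short seasons}.\end{cases}$$

*Implications.* (1) For $\beta=0$ and fixed $d\ge3$, the price grows as $\sqrt{\kappa\log\kappa}$, strictly faster than for a single commodity. It reaches order $\kappa$ when $d$ reaches order $\kappa/\log\kappa$.

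(2) Diverse preferences improve the guarantee, because the users' best arms shrink $N$.

(3) The budget $b$ depends on the horizon, and such a dependence is necessary:

**Proposition 1 (Anytime policies).** *Let $w=\lceil\lambda^2\rceil$. There is a two-armed problem on which every $\rho$-competitive online policy whose rule does not depend on $L$ has $\rho\ge\kappa$.*

## 5 Discussions, Limitations, and Future Works

We have determined the worst-case value of a forecast of the noise, as a function of the dimension, the variance range and the season length. The results concern the leading $\log L$ term, and we have neither optimised the constants nor run experiments. In this regime early seasons matter most: if seasons last a constant fraction of the horizon, the price is at most $8$.

We assume Gaussian noise with revealed covariances, and we do not impose the baseline constraint of Das et al. Finite-time bounds, estimated covariances and the exact price of an individual problem remain open.

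# Supplementary Materials

## A Notations

| Notation | Description |
|---|---|
| $G_\ell$ | Expected information of a given policy, $\mathbb E\sum_{\ell'\le\ell}\sum_hJ_{(A_{h,\ell'},h),\ell'}$ |
| $R'$ | The forecaster's regret $\mathrm{Reg}(\pi')$ |
| $\lVert u\rVert_V$ | $(u^\top Vu)^{1/2}$ |
| Good guess | A guess with $\lVert\tilde\theta-\theta\rVert^2\le\lambda^{-1/2}$, where $\theta$ is regular |
| Cost of a plan | Sum of the true gaps of its exploratory rounds, when run to the end without alarms |

For large $L$, a good guess has the same best arms, $\mathcal I$ and $N$ as $\theta$. Moreover $\tilde\Delta_i=(1+o(1))\Delta_i$, and $\tilde y_i$ equals $y_i$ times a scalar $1+o(1)$. Rescaling feasible points of (1) then gives $c(\tilde\theta,\mathbf B)=(1+o(1))c(\theta,\mathbf B)$. All these estimates are uniform over good guesses and over $\mathbf B$.

## B Proof of the Upper Bounds (Theorem 1)

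### B.1 Information Required of Every Consistent Policy

**Lemma 1.** *Fix a consistent forecaster, a regular $\theta$, and $C,\varepsilon>0$. For all large $L$, every admissible drift on which the regret is at most $C\lambda$ satisfies*
$$G_\ell+\varepsilon\lambda I\succeq_N2\log(\ell)\,y_jy_j^\top\qquad\text{for all }\ell\le L,\ j\in\mathcal I.$$

Online policies are special forecasters, so the lemma also applies to them.

*Proof.* Suppose the claim fails along a sequence of triples $(L,D,\ell)$ with $L\to\infty$. Optimal arms contribute nothing on $N$, and the expected number of other pulls is $O(\lambda)$. Passing to a subsequence, we may assume that $j=(a,h)$ is fixed, that $\log\ell/\lambda\to s$, and that the restriction of $G_\ell/\lambda$ to $N$ converges to some $G\succeq0$.

Fix $u\in N$ with $\langle y_j,u\rangle>1$. Under $\theta-u$, arm $a_h^*$ is suboptimal for user $h$. Let $E$ be the event that $h$ receives $a_h^*$ in at most half of the first $\ell$ episodes. The event $E$ under $\theta$, and its complement under $\theta-u$, each force a loss proportional to $\ell$. By consistency,
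$$\mathbb P_\theta(E)+\mathbb P_{\theta-u}(E^c)\le L^{o(1)}/\ell .$$
By the chain rule, the relative entropy between the two laws of the first $\ell$ episodes is $\frac12u^\top G_\ell u$. Fact 1 gives $u^\top G_\ell u\ge2\log\ell-o(\lambda)$, so $u^\top Gu\ge2s$.

This holds for every such $u$, so homogeneity yields $G\succeq_N2s\,y_jy_j^\top$. The claimed inequality therefore holds eventually along the subsequence, a contradiction. ∎

**Corollary 1.** *We have $c(\theta)\lambda\le R'+o(\lambda)$. Under long seasons, we also have $\beta c_1(\theta)\lambda\le2R'+o(\lambda)$.*

*Proof.* Both claims are immediate if $R'>\kappa c(\theta)\lambda$. Otherwise Lemma 1 applies. Let $n_i$ be the expected number of pulls of $i$, so that $R'=\sum_in_i\Delta_i$. Fix $C_0$ with $I\preceq_NC_0\sum_i\Psi_i/\kappa$.

Since $G_L\preceq_N\sum_in_i\Psi_i$, the vector $(n_i/\lambda+\varepsilon C_0)_i$ is feasible for $c(\theta)$. The first $w$ episodes lie in one season, so $G_w\preceq_N2\sum_in_iJ_{i,1}$. Hence $((2n_i+\varepsilon C_0\lambda)/\log w)_i$ is feasible for $c_1(\theta)$. Evaluate the two objectives and recall that $\varepsilon$ is arbitrary. ∎

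### B.2 The Monitor

**Lemma 2.** *(a) For every $\theta$, a monitored plan has regret $O(\ell_0)$, uniformly over plans and guesses.*

*(b) If the guess is good and the plan triggers neither (ii) nor (iii), its regret is at most its cost plus $o(1)$.*

*Proof.* Condition on the guess, put $u=\theta-\tilde\theta$, and imagine the plan continued to the end. Its actions are then deterministic, so $S_\ell\sim\mathcal N(V_\ell u,V_\ell)$. By Fact 2, the regret after an alarm is $O(\lambda)$.

(a) If every $\tilde a_h$ is optimal under $\theta$, only exploratory rounds incur regret before the alarm, and there are at most $\ell_0+H$ of them.

Otherwise some $i$ has $\langle\tilde y_i,\theta\rangle<0$, and so $|\langle\tilde y_i,u\rangle|>1$. At a covered episode this gives $\|u\|_{V_\ell}^2\ge s_\ell$. If (i) does not hold there, Cauchy–Schwarz gives $\langle u,S_\ell\rangle/\|u\|_{V_\ell}\le\sqrt g$. The left side has law $\mathcal N(\|u\|_{V_\ell},1)$, so this event has probability at most $\exp(-(\sqrt{s_\ell}-\sqrt g)^2/2)=1/\ell$. The plan therefore runs for at most $1+2\ell_0+\sum_{\ell\le L}1/\ell=O(\ell_0)$ episodes in expectation.

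(b) There are $O(\ell_0)$ recorded rounds, so $\|u\|_{V_\ell}^2=O(\lambda^{3/4})\le g/4$ for large $L$. Thus (i) requires $\|S_\ell-V_\ell u\|^2_{V_\ell^+}>g/4$. This variable is chi-squared with at most $d$ degrees of freedom, and it changes only $O(\ell_0)$ times. By Fact 3, the alarm has probability $O(\ell_0e^{-g/16})=o(1/\lambda)$. ∎

**Lemma 3 (Only $N$ matters).** *Fix $\eta>0$. Consider a plan with a good guess that starts within $O(\lambda)$ episodes and has $O(\lambda)$ exploratory rounds. For large $L$, an episode $\ell\ge\ell_0$ is covered whenever*
$$V_\ell\succeq_N(1+\eta)s_\ell\,y_iy_i^\top\qquad\text{for all }i\in\mathcal I.$$

*Proof.* Write $V_\ell=V'+V''$, where $V'$ comes from the exploratory rounds. Then $\|V'\|=O(\lambda)$, the matrix $V''$ vanishes on $N$, and $V''\succeq\frac{\ell_0}{2\kappa}\sum_h\Psi_{a_h^*}$.

Decompose any $u$ orthogonally as $u_N+u_\perp$, with $u_N\in N$. The kernel of $\sum_h\Psi_{a_h^*}$ is $N$, so $\|u_\perp\|\le O(\lambda^{-5/8})\|u\|_{V_\ell}$. Consequently
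$$\|u_N\|_{V_\ell}=\|u_N\|_{V'}\le\|u\|_{V'}+\|u_\perp\|_{V'}\le(1+o(1))\|u\|_{V_\ell}.$$
It follows that
$$\sqrt{s_\ell}\,|\langle y_i,u\rangle|\le\frac{\|u_N\|_{V_\ell}}{\sqrt{1+\eta}}+O(\lambda^{1/2})\|u_\perp\|\le\Big(\frac1{\sqrt{1+\eta}}+o(1)\Big)\|u\|_{V_\ell}.$$
Since $\tilde y_i=(1+o(1))y_i$, the episode is covered. ∎

### B.3 Regret Decomposition

The pilot costs $o(\lambda)$, so Lemma 2(a) proves that both algorithms are consistent.

Now let $\theta$ be regular. The pilot error is centred Gaussian with covariance $O(\lambda^{-3/4})$. By Fact 3, the guess fails to be good with probability $\exp(-\Omega(\lambda^{1/4}))$. By Lemma 2(a), this event contributes $o(1)$ to the regret.

From now on we fix a good guess and write $c=c(\theta)$. Then $r=d_\theta$. When Phases 2 and 3 are used, $b=(1+o(1))b^*$ with $b^*\triangleq2c\lambda\sqrt{\kappa/\Gamma}$.

**Step 1: Cost of Phases 2 and 3.** In this step all matrices are restricted to $N$. Differentiating $\log\det Q$ towards the $i$-th vertex of the simplex gives the condition of Kiefer and Wolfowitz (1960), $\operatorname{tr}(Q^{-1}\Psi_i)\le r\tilde\Delta_i$. The information $W_0$ after Phase 2 satisfies $W_0\succeq rbQ/\kappa$. Hence
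$$\operatorname{tr}(W_0^{-1}\Psi_i)\le\kappa\tilde\Delta_i/b.\tag{3}$$
In particular $W_0\succeq b\Psi_i/(\kappa\tilde\Delta_i)$ for every $i$. Averaging over $i$ gives
$$W_0\succeq c_0\lambda I,\tag{4}$$
where $c_0>0$ depends only on the problem, $\theta$ and $\kappa$.

Let $X$ be the sum of $\tilde\Delta_i$ over all bargain pulls. By (2), a bargain pull at current information $W$ multiplies $\det W$ by at least
$$1+\|W^{-1/2}J_{i,\ell}W^{-1/2}\|>1+\tilde\Delta_i/b\ge e^{\tilde\Delta_i/(2b)},$$
where we used $\tilde\Delta_i\le b$ for large $L$. Other rounds leave $W$ unchanged.

Let $W_1$ be the information at the end of Phase 3. The arithmetic–geometric mean inequality and (3) give
$$e^{X/(2b)}\le\frac{\det W_1}{\det W_0}\le\Big(\frac{\operatorname{tr}(W_0^{-1}W_1)}r\Big)^r\le\Big(1+\frac{\kappa X}{rb}\Big)^r.$$
With $x=X/(rb)$, this implies
$$x\le2\log\kappa+2\log(1+x)\le2\log\kappa+x/2+3/2,$$
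so $x\le4\log\kappa+3$. The estimated gaps in Phase 2 sum to $rb+O(1)$. The two phases together therefore cost at most
$$4b\Gamma+o(\lambda)=8\sqrt{\kappa\Gamma}\,c\lambda+o(\lambda).\tag{5}$$

**Step 2: Cost of Phase 4.** If it is reached, Phase 4 costs
$$2\kappa c\lambda+o(\lambda).\tag{6}$$
Hence the whole plan has $O(\lambda)$ exploratory rounds. The pulls of Phase 4 give $V\succeq_N4\lambda\tilde y_i\tilde y_i^\top$ for every $i$. By Lemma 3, all subsequent episodes $\ell\ge\ell_0$ are covered. At most $\ell_0+O(\lambda)$ episodes are thus uncovered, and Lemma 2(b) applies.

If Phases 2 and 3 are skipped, the regret is at most (6). This is $o(\lambda)$ when $c=0$. When $\kappa\le100\Gamma$, it is at most $2\kappa R'+o(\lambda)$ by Corollary 1, and $2\kappa\le20\sqrt{\kappa\Gamma}$. So (a) and (b) hold in these cases.

In the remaining case $c>0$ and $\sqrt{\kappa\Gamma}<\kappa/10$. Adding (5) and (6) and applying Corollary 1 proves (a). We now prove (b) in this case.

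**Step 3: If $R'\le b^*/12$, Phase 4 never starts.** Choose an integer $\tau=O(\lambda)$ larger than the number of episodes touched by Phases 1 and 2 plus the number of bargain pulls. Under long seasons, $\tau\le\min\{w,\ell_0/2\}$ for large $L$.

Suppose Phase 3 has run through an episode $\ell\ge\ell_0$, and take any $\ell'\le\ell-\tau$. The first $\tau$ episodes of the season containing $\ell'$ all precede $\ell$. By the choice of $\tau$, one of them, say $\ell''$, lies entirely in Phase 3 and has no bargain pull. No pair was a bargain in that episode, so for every $i\in\mathcal I$,
$$J_{i,\ell'}\preceq2J_{i,\ell''}\preceq_N\frac{2\tilde\Delta_i}{b}V_\ell\preceq\frac{3\Delta_i}{b^*}V_\ell .$$
Sum this inequality over the *forecaster's* suboptimal pulls up to episode $\ell-\tau$ and take expectations. Its optimal pulls contribute nothing on $N$, so
$$G_{\ell-\tau}\preceq_N\frac{3R'}{b^*}V_\ell\preceq\tfrac14V_\ell .$$
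We have $s_\ell\le2\log(\ell-\tau)+o(\lambda)$. Lemma 1 with $\varepsilon=c_0/8$, followed by (4), gives
$$s_\ell\,y_iy_i^\top\preceq_N\tfrac14V_\ell+2\varepsilon\lambda I\preceq_N\tfrac12V_\ell .$$
By Lemma 3, episode $\ell$ is covered. Hence Phase 3 continues to the horizon.

**Step 4: Conclusion of (b).** If Phase 4 starts, then $R'>b^*/12$, and so
$$2\kappa c\lambda=\sqrt{\kappa\Gamma}\,b^*\le12\sqrt{\kappa\Gamma}\,R'.$$
By Corollary 1, (5) is at most $8\sqrt{\kappa\Gamma}\,R'+o(\lambda)$. The regret is therefore at most $20\sqrt{\kappa\Gamma}\,R'+o(\lambda)$. Since $20\sqrt{\kappa\Gamma}<2\kappa$, this proves (b).

**Step 5: The eager variant.** Its $O(\lambda)$ pulls finish within the first season, where $J_{i,\ell}\succeq J_{i,1}/2$. They give $V\succeq_N4\lambda\tilde y_i\tilde y_i^\top$ for every $i$. By Lemmas 3 and 2(b), the regret is at most $4c_1(\theta)\lambda+o(\lambda)$. Corollary 1 now proves (c). ∎

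## C Proof of the Lower Bounds (Theorem 2 and Proposition 1)

Here $H=M=1$ and $\mathbf p_1=1$, and we identify arms with their feature vectors. For each drift below we specify a forecaster. On that drift it runs a monitored plan with no pilot, whose guess is the specified $\theta$. On every other drift it runs UCB. It is consistent by Lemma 2(a).

### C.1 Part I: Long Seasons

Comparing a policy with itself, on any problem with $c(\theta)>0$, shows that $\rho\ge1$ by Corollary 1. This settles $\beta=1$, so assume $\beta<1$.

Put $m=1+\lfloor\log_8\kappa\rfloor$. Since $m\le2^{m-1}$, we have $\kappa/m\ge4^{m-1}$. Let $n$ be the largest power of two not exceeding $\min\{d-2,\kappa/m\}$, and set
$$\xi=\sqrt{\frac{\kappa}{nm}}\ge1,\qquad\kappa'=\min\{\kappa,1/\beta\},\qquad\delta=\frac1{3\kappa nm},\qquad\Lambda=\frac{2\lambda}\delta .$$

**Step 1: The calibration vectors.** For $0\le k<m$, let $n_k=\min\{2^k,n\}$. Let $U_k$ be an $n\times n$ block-diagonal orthogonal matrix whose blocks are normalised Hadamard matrices of order $n_k$. Each column of $U_k$ has $n_k$ nonzero entries, equal to $\pm n_k^{-1/2}$. For $j\in[n]$, define
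$$f_{k,j}=2^{k/2}U_ke_j,\qquad f^*_{k,j}=2^{-k/2}U_ke_j .$$
Then $\|f^*_{k,j}\|_1\le1$. Also $\|f_{k,j}\|_\infty^2=\max\{1,2^k/n\}\le\xi$, because $n\xi\ge\sqrt{\kappa/m}\ge2^{m-1}$. Therefore, for all indices,
$$\langle f_{k,j},f^*_{k,j}\rangle=1,\qquad\langle f_{t,i},f^*_{k,j}\rangle^2\le\xi,\qquad\sum_{k=t}^{m-1}\sum_{j=1}^n\langle f_{t,i},f^*_{k,j}\rangle^2=\sum_{k=t}^{m-1}2^{t-k}\le2.\tag{7}$$

**Step 2: The problem and the drifts.** Work in $\mathbb R\times\mathbb R\times\mathbb R^n$ with $\theta=(1,0,0)$ and the following arms.

| Arm | Feature | Gap |
|---|---|---|
| Incumbent | $(1,0,0)$ | $0$ |
| Challenger | $(1-\delta,\sqrt\delta,0)$ | $\delta$ |
| Calibration $(k,j)$ | $(0,0,f_{k,j})/\sqrt\xi$ | $1$ |
| Proxy $(k,j)$ | $(0,1,f_{k,j})/\sqrt\xi$ | $1$ |

The subspace $N$ consists of the vectors with first coordinate zero. Let $v=(0,1,0)$, and let $y$ be the vector $y_i$ of the challenger. As quadratic forms on $N$, we have $2\lambda yy^\top=\Lambda vv^\top$. Likewise $y_iy_i^\top=x_ix_i^\top$ on $N$ for each arm $x_i$ of gap one.

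Every variance equals $\kappa$ unless stated otherwise. For $0\le k<m$, *season $k$* lasts $w$ episodes, and in it all calibrations $(k,\cdot)$ have variance $1$. In season $0$ the challenger also has variance $\kappa'$. We use the following drifts.

- $D_*$ consists of seasons $0,\dots,m-1$, followed by a final season in which the challenger has variance $1$.
- $D_{k,j}$ consists of seasons $0,\dots,k$, followed by a final season in which proxy $(k,j)$ has variance $1$.

They are admissible for large $L$, since $\beta<1$ gives $(m+1)w\le L$.

**Step 3: The forecasters.** Every plan first pulls each arm of gap one $\lceil3\kappa\lambda\rceil$ times and the challenger $\lceil3\Lambda/(2\delta)\rceil$ times. This costs $\frac52\Lambda+O(1)$. It gives $V\succeq_N3\lambda y_iy_i^\top$ for the arms of gap one, and $V\succeq_N(3\lambda/\kappa')yy^\top$.

For $\ell\le(m+1)w$ we have $s_\ell\le(2\beta+o(1))\lambda$, and $\beta\le1/\kappa'$. By Lemma 3, all episodes with $\ell_0\le\ell\le(m+1)w$ are covered. The plans then continue as follows.

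- On $D_*$, pull the challenger $\lceil3\Lambda/(2\delta)\rceil$ more times at the start of the final season.
- On $D_{k,j}$, pull calibration $(k,j)$ in season $k$ and proxy $(k,j)$ at the start of the final season, each $\lceil3\xi\Lambda\rceil$ times.

All these pulls fit in their seasons because $w/\lambda\to\infty$. The calibration $x$ and its proxy $x'$ differ by $v/\sqrt\xi$, so $xx^\top+x'x'^\top\succeq vv^\top/(2\xi)$. In both cases, then, $V\succeq_N\frac32\Lambda vv^\top=3\lambda yy^\top$ by episode $(m+1)w$. So every episode $\ell\ge\ell_0$ is covered.

By Lemma 2(b), the forecasters' regrets are at most $4\Lambda+O(1)$ on $D_*$ and $9\xi\Lambda+O(1)$ on $D_{k,j}$.

**Step 4: The online policy.** Let $\pi$ be $\rho$-competitive. Under $D_*$, let $z$ be its expected number of challenger pulls in season $0$. Let $z_{t,i}$ be its expected number of pulls of calibration $(t,i)$ in season $t$. By Step 3,
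$$\delta z+\sum_{t,i}z_{t,i}\le4\rho\Lambda+o(\lambda).\tag{8}$$
Because $\pi$ is online, $z$ and the $z_{t,i}$ with $t\le k$ take the same values under $D_{k,j}$. On that drift the regret of $\pi$ is at most $9\xi\rho\Lambda+o(\lambda)$.

Apply Lemma 1 to $\pi$ on $D_{k,j}$, in the direction $u=(0,1,-f^*_{k,j})\in N$. It gives $u^\top G_Lu\ge\Lambda-o(\lambda)$.

Proxy $(k,j)$ is orthogonal to $u$, so it contributes nothing to $u^\top G_Lu$. By (7), every arm $x$ satisfies $\langle x,u\rangle^2\le4\Delta_x$. Indeed, the left side is $0$ for the incumbent, $\delta$ for the challenger, at most $1$ for a calibration, and at most $(1+\sqrt\xi)^2/\xi\le4$ for a proxy. Pulls at variance $\kappa$ thus contribute at most $4/\kappa$ times the regret. Hence
$$\Lambda-o(\lambda)\le\frac{\delta z}{\kappa'}+\frac1\xi\sum_{t\le k}\sum_iz_{t,i}\langle f_{t,i},f^*_{k,j}\rangle^2+\frac{36\xi\rho\Lambda}\kappa .$$
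Average over the $nm$ pairs $(k,j)$, apply (7) and (8), divide by $\Lambda$, and let $L\to\infty$. Since $\xi nm=\kappa/\xi=\sqrt{\kappa nm}$, we obtain
$$1\le\frac{4\rho}{\kappa'}+\frac{8\rho}{\xi nm}+\frac{36\xi\rho}\kappa\le\frac{48\rho}{\min\{\kappa',\sqrt{\kappa nm}\}} .$$

Finally, $n\ge\frac12\min\{d/3,\kappa/m\}$ and $m\ge\frac14\log(e\kappa)$. Thus $nm\ge\frac1{24}\min\{d\log(e\kappa),\kappa\}$. As $48\sqrt{24}<240$, Theorem 2(a) follows. ∎

### C.2 Part II: Short Seasons

Suppose $w\le C\lambda$ for large $L$. Put $\delta=\min\{1,3/C\}$ and $\Lambda=2\lambda/\delta$. Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and set $v=e_1+e_2$ and $\theta=e_0$. The arms are $e_0$, $e_1$, $e_2$ and the challenger $(1-\delta)e_0+\sqrt\delta\,v$. Again $2\lambda yy^\top=\Lambda vv^\top$ on $N$.

For $j\in\{1,2\}$, the drift $D_j$ has a first season of $\lceil3\Lambda/2\rceil\ge w$ episodes, in which $e_1$ and $e_2$ both have variance $1$. Afterwards only $e_{3-j}$ keeps variance $1$. All other variances are $\kappa$.

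The forecaster pulls $e_j$ throughout the first season, and then pulls $e_{3-j}$ exactly $\lceil6\Lambda\rceil$ times. By Cauchy–Schwarz,
$$V\succeq_N\Lambda\big(\tfrac32e_je_j^\top+6e_{3-j}e_{3-j}^\top\big)\succeq\tfrac65\Lambda vv^\top .$$
Also $V\succeq_N3\lambda e_ie_i^\top$ for $i=1,2$. Lemma 3 with $\eta=1/10$ and Lemma 2(b) bound its regret by $\frac{15}2\Lambda+O(1)$.

A $\rho$-competitive online policy behaves identically in the first season of $D_1$ and $D_2$. For some $j$, it therefore pulls $e_j$ at most $\frac34\Lambda+1$ times in that season, in expectation. On $D_j$, every other pull adds at most $1/\kappa$ times its gap to $e_j^\top G_Le_j$. Lemma 1 requires $e_j^\top G_Le_j\ge\Lambda-o(\lambda)$. The regret is thus at least $\kappa\Lambda/4-o(\lambda)$, which gives $\rho\ge\kappa/30$. ∎

### C.3 Part III: Anytime Policies

Take the arms $e_0,e_1$ and $\theta=e_0$. All variances are $1$ in the first $w$ episodes and $\kappa$ afterwards. For any $\eta>0$, the forecaster that pulls $e_1$ in the first $\lceil(2+\eta)\lambda\rceil$ episodes has regret at most $(2+\eta)\lambda+O(1)$, by Lemmas 3 and 2(b).

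Now consider a $\rho$-competitive online policy whose rule does not depend on $L$. Its consistency at horizon $w$, under constant variance $1$, limits it to $w^{o(1)}=o(\lambda)$ expected pulls of $e_1$ in the first season. Lemma 1 then forces at least $2\kappa\lambda-o(\lambda)$ later pulls. Letting $\eta\to0$ gives $\rho\ge\kappa$. ∎

## D Useful Technical Results

**Fact 1 (Bretagnolle–Huber; Lattimore and Szepesvári, 2020, Theorem 14.2).** For probability measures $\mathbb P,\mathbb Q$ and any event $E$,
$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}.$$

**Fact 2 (UCB; Lattimore and Szepesvári, 2020, Theorem 7.1).** On a finite stochastic bandit with $1$-subgaussian arms and known horizon $T$, UCB has regret at most $3\sum_a\Delta_a+\sum_{a:\Delta_a>0}16\log(T)/\Delta_a$.

We apply it to each user after adding independent Gaussian noise that raises the reward variance to exactly $\kappa\|\mathbf p_h\|^2$, and rescaling. The rewards are then stationary, so the regret is $O(\lambda)$ for every $\theta$, uniformly over drifts.

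**Fact 3 (Chernoff bounds).** For $x\ge0$, $\mathbb P(\mathcal N(0,1)>x)\le e^{-x^2/2}$ and $\mathbb P(\chi_d^2>x)\le2^{d/2}e^{-x/4}$.
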